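\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mincut}{mincut}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gap}{gap}

\title{An almost linear time approximation algorithm for the non-local gradient infinity Laplacian and other mixed norms on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinity Laplacian method of Gan, Liu, Li and Shi interpolates labels on a point cloud by minimizing the largest $\ell^p$ norm of the non-local gradient. The objective is convex but does not separate over the edges, so the fast solvers for edge-separable graph energies do not cover it. For all fixed $p\in(1,\infty)$ and $\delta>0$, we give a deterministic algorithm that minimizes it within a factor $1+\eps$, up to an inverse polynomial additive error, in $O(M^{1+\delta}/\eps)$ operations on real numbers. The graph is arbitrary, $M$ is its number of edges, and the weights, the labels and $1/\eps$ are polynomially bounded. The edges may be grouped in any way, and the number and sizes of the groups do not affect the bound. Under the same assumptions we obtain the same bound for non-local total variation, and inverse polynomial accuracy in $O(M^{1+\delta})$ operations for every $\ell^q(\ell^p)$ energy with fixed $1<p,q<\infty$. For the infinity Laplacian with general weights, inverse polynomial accuracy is shown to be as hard as linear programming.
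\end{abstract}

\section{Introduction}

Let $\{x_i\}_{i\in I}$ be a point cloud in which a few points carry labels, and let $w_{ij}\ge0$ measure the similarity of $x_i$ and $x_j$. Graph based interpolation assigns values to the remaining points by minimizing an energy of the differences $u_i-u_j$. The Graph Laplacian (GL) method \cite{GL} uses the quadratic energy. It produces spikes when labels are scarce, a defect that the Weighted Non-local Laplacian (WNLL) \cite{WNLL} reduces by reweighting. Gan, Liu, Li and Shi \cite{GLLS} proposed to control the non-local gradient \cite{GO} at every point. Their infinity Laplacian (IL) method solves
\begin{equation}\label{eq:IL}
\min_u\Big\{\max_{i\in I}\sum_{j\in I}w_{ij}|u_i-u_j|^p+\alpha\sum_{i,j\in I}w_{ij}(u_i-u_j)^2\Big\},
\end{equation}
where $p>1$, $\alpha\ge0$, and $u$ is prescribed at the labeled points.

In \cite{GLLS}, the continuum limit of \eqref{eq:IL} is studied by $\Gamma$-convergence, and the case $p=2$ is solved by the split Bregman method. Each iteration solves a Laplacian system, and the first one returns the GL or the WNLL solution. No bound on the number of iterations is given, and in the two dimensional example of \cite{GLLS} IL takes about a hundred times as long as GL. This raises the question whether IL is intrinsically more expensive than the methods that it is meant to replace.

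The difficulty comes from the feature that distinguishes \eqref{eq:IL}, namely the different treatment of $i$ and $j$. Consider the family
\[
F_{q,p}(u)=\sum_{i}\Big(\sum_j w_{ij}|u_i-u_j|^p\Big)^{q/p},\qquad
F_{\infty,p}(u)=\max_i\sum_j w_{ij}|u_i-u_j|^p .
\]
It contains the first term of \eqref{eq:IL} and the non-local total variation $F_{1,2}$ of \cite{GO}. When $q=p$, the energy separates over the edges. Such problems can be solved in time almost linear in the number $M$ of edges: see \cite{ST} for $p=2$, \cite{KRSS} for minimal Lipschitz extensions, and \cite{CKLPPS} for edge-separable convex costs. The same is true of hypergraph Laplacian systems \cite{Yos}. When $q\ne p$, all the edges leaving a point are coupled in one group. Comparing the energy with a separable one then costs a power of the degree, and in the regime of \cite{GLLS} the degree can be a power of the number of points.

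For $k$ groups of arbitrary size and $p=2$, the method of \cite{CMMP} reaches relative accuracy $\eps$ for $q=1$ with $\widetilde O(k^{1/3}\eps^{-8/3})$ Laplacian systems. The group robust regression algorithm of \cite{MP} does so for $q=\infty$ with $\widetilde O(k^{1/3}\eps^{-2/3})$ systems. In \eqref{eq:IL}, $k$ is the number of points. Interior point methods need about $\sqrt k$ linear systems which are not Laplacian, and the systems arising from isotropic total variation are as hard as general ones \cite{KZ}. Fast algorithms for certain mixed norms are known for multicommodity flows, where a group consists of the copies of a single edge \cite{CY,CGS}. To our knowledge, no almost linear bound was known for general groups, or for \eqref{eq:IL} on general graphs, even at constant accuracy.

In this paper we remove the factor $k^{1/3}$. Fix $p\in(1,\infty)$ and $\delta>0$, assume that the data and $1/\eps$ are polynomially bounded, and count operations on real numbers. We prove the following for an arbitrary grouping of the edges of an arbitrary graph.
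\begin{enumerate}
\item[(1)] For $q=\infty$, which includes \eqref{eq:IL}, and for $q=1$, a solution within a factor $1+\eps$ of the optimum, up to an inverse polynomial additive error, is found deterministically in time $O(M^{1+\delta}/\eps)$.
\item[(2)] For fixed $1<q<\infty$, inverse polynomial accuracy is reached in time $O(M^{1+\delta})$.
\item[(3)] Statement (2) cannot be extended to \eqref{eq:IL} unless general linear programs with polynomially bounded data and solutions can be solved to that accuracy in almost linear time.
\end{enumerate}
Thus IL has almost the same asymptotic cost as GL at any fixed accuracy, while at high accuracy it is as hard as linear programming.

The closest earlier work is that of van den Brand et al.\ \cite{dual}. They solve minimum cost flow by moving a potential along cuts found in a tree cut sparsifier, and by detecting the edges on which it has changed. We use the same mechanism in an insertion-only form, which we derive from the static sparsifier by batching as in \cite{CGHPS}. Raising the price of a resource as it is consumed goes back to packing algorithms \cite{GK} and to their online versions with convex costs and norms \cite{Azar,KMS}. In \cite{incr} this idea is combined with iterative refinement \cite{AKPS} for separable flow problems. The new ingredient here is a pricing rule with two levels, one for a group and one for its edges. It needs $O(\log^2M)$ price changes per edge, whatever the exponents and the sizes of the groups, and it applies both for $q>p$ and for $q<p$.

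Section~\ref{sec:prelim} collects two tools. Section~\ref{sec:main} proves the upper bound and the hardness result for the infinity Laplacian, and Section~\ref{sec:other} treats $1\le q<\infty$. The algorithm is summarized in Section~\ref{sec:alg}, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We need a way to replace a graph by a shallow tree, and estimates for powers of an $\ell^p$ norm whose constants do not depend on the number of coordinates.

\subsection{Tree Cut Sparsifier}

Let $H$ be a connected multigraph with capacities $c_e>0$, and orient each edge as $e=(e^+,e^-)$. Write $\nabla_ev=v(e^+)-v(e^-)$, and let $c(\partial A)$ be the total capacity of the edges with exactly one endpoint in $A$. A \emph{demand} is a function $g$ on the vertices with sum zero, and $g(A)$ is its sum over $A$. We say that $g$ is \emph{routable with congestion $\kappa$} if there is a flow $\varphi$ with
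\[
|\varphi_e|\le\kappa c_e,\qquad \langle g,v\rangle=\sum_e\varphi_e\nabla_ev\quad\text{for all }v .
\]
By the max-flow min-cut theorem, this holds if and only if $|g(A)|\le\kappa\, c(\partial A)$ for all $A$.

Tree approximations of cuts originate in \cite{Rac}, and a fast randomized construction is given in \cite{RST}. We use the static case of \cite[Definition 1.4, Theorem 1.5 and Section 4]{dual}.

\begin{theorem}[\cite{dual}]\label{thm:tree}
Given a graph $H$ with $\mu$ edges and integer capacities in $[1,\mu^{O(1)}]$, one can compute deterministically in time $\mu^{1+o(1)}$ a capacitated tree $\T'$ with $V(H)\subset V(\T')$ such that, for all disjoint $A,A'\subset V(H)$,
\[
\mincut_H(A,A')\le\mincut_{\T'}(A,A')\le\mu^{o(1)}\mincut_H(A,A').
\]
Here $\mincut(A,A')$ is the least capacity of a cut separating $A$ from $A'$.
\end{theorem}

The following form is derived from it in the appendix.

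\begin{lemma}\label{lem:hier}
Let $H$ be a connected multigraph with at least two vertices, at most $\mu$ edges, and capacities whose ratios are at most $\mu^{O(1)}$. In time $\mu^{1+o(1)}$ one can compute a rooted tree $\T_H$ of depth $O(\log^3\mu)$, whose leaves are the vertices of $H$ and whose other vertices have at least two children, with the following property. Give each tree edge the capacity in $H$ of the boundary of the set of leaves below it. Then every demand on $V(H)$ that is routable in $\T_H$ with congestion $1$ is routable in $H$ with congestion $\mu^{o(1)}$.
\end{lemma}

\subsection{Bregman Divergence}

Fix $p,q\in(1,\infty)$ and finitely many weights $w_e>0$. Put $\|x\|=(\sum_ew_e|x_e|^p)^{1/p}$ and $Y(x)=\|x\|^p$. The Bregman divergence of $\|\cdot\|^q$ is
\[
D^q_x(y)=\|x+y\|^q-\|x\|^q-\tfrac{d}{ds}\big|_{s=0}\|x+sy\|^q .
\]
We compare it with quantities that depend only on the moduli $|y_e|$:
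\begin{equation}\label{eq:Z}
Z_x(y)=\sum_ew_e\big[(x_e^2+y_e^2)^{p/2}-|x_e|^p\big],\qquad
R_x(y)=\big(Y(x)+Z_x(y)\big)^{q/p}-Y(x)^{q/p}.
\end{equation}
Each term of $Z_x$ is even and convex in $y_e$. For $p=2$ we simply have $Z_x(y)=\|y\|^2$.

\begin{lemma}\label{lem:breg}
For $s\in[0,1]$ the following hold, with constants depending only on $p$ and $q$.
\begin{enumerate}
\item[(1)] $D^p_x(y)\asymp Z_x(y)$ and $Z_x(sy)\le Cs^{\min(p,2)}Z_x(y)$.
\item[(2)] $Y(x)+Z_x(y)\asymp\|x\|^p+\|y\|^p$ and $|Y(x+sy)-Y(x)|^2\le Cs^2\big(Y(x)+Z_x(y)\big)Z_x(y)$.
\item[(3)] $R_x$ is convex, $D^q_x(y)\asymp R_x(y)$, and $R_x(sy)\le Cs^{\min(p,q,2)}R_x(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=Y(x)$ and $Z=Z_x(y)$. For real $a$ and $t$,
\[
|a+t|^p-|a|^p-p|a|^{p-1}\sgn(a)t\ \asymp\ t^2(|a|+|t|)^{p-2}\ \asymp\ (a^2+t^2)^{p/2}-|a|^p .
\]
This is clear for $a=0$. Otherwise we may take $a=1$, and then the three functions are positive for $t\ne0$, of order $t^2$ at zero, and of order $|t|^p$ at infinity. The middle expression gives (1). The first part of (2) is immediate. The second follows from the mean value theorem and the Cauchy--Schwarz inequality, which gives
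\begin{equation}\label{eq:CS}
\sum_ew_e(|x_e|+|y_e|)^{p-1}|y_e|\le C\sqrt{(Y+Z)Z}.
\end{equation}

For (3), put $r=q/p$ and assume $y\neq0$. The function $R_x(y)+Y^r=\|(x^2+y^2)^{1/2}\|^q$ is convex, and $R_x(y)\asymp Z(Y+Z)^{r-1}$. The left side of \eqref{eq:CS} is at least $\|y\|^p$, so $Z\asymp\|y\|^p$ when $\|y\|\ge\|x\|/2$. Hence
\begin{equation}\label{eq:cases}
R_x(y)\asymp Y^{r-1}Z\quad\text{if }\|y\|\le\|x\|/2,\qquad
R_x(y)\asymp\|y\|^q\quad\text{if }\|y\|\ge\|x\|/2 .
\end{equation}
Using the second relation until $sy$ has norm $\|x\|/2$, and then the first together with (1), we get the bound on $R_x(sy)$.

It remains to prove \eqref{eq:cases} for $D^q_x$. Let $\|y\|\le\|x\|/2$ and $\phi(s)=Y(x+sy)$. On $[0,1]$ we have $\phi\asymp Y$, the derivative $\phi'$ is absolutely continuous, and $\phi'^2\le\frac p{p-1}\phi\phi''$ almost everywhere by Cauchy--Schwarz. Thus $(\phi^r)''$ equals $r\phi^{r-1}\phi''$ times a factor between $1$ and $\frac{q-1}{p-1}$. Integrating twice gives $D^q_x(y)\asymp Y^{r-1}D^p_x(y)\asymp Y^{r-1}Z$.

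Now let $\|y\|\ge\|x\|/2$. The bound $D^q_x(y)\le C\|y\|^q$ is clear. If $\|y\|\ge C_0\|x\|$ with $C_0$ large, then
\[
D^q_x(y)\ge(\|y\|-\|x\|)^q-\|x\|^q-q\|x\|^{q-1}\|y\|\ge\tfrac12\|y\|^q .
\]
Otherwise shrink $y$ to norm $\|x\|/2$. This does not increase $D^q_x$, and by the first case the resulting value is of order $\|x\|^q\asymp\|y\|^q$.
\end{proof}

\section{Theoretical Analysis for the Infinity Laplacian}\label{sec:main}

We work with a more general problem than \eqref{eq:IL}. Let $G=(V,E)$ be a multigraph with $M\ge3$ edges and no isolated vertices. Loops are allowed. Let $E$ be partitioned into nonempty groups $E_1,\dots,E_k$, $k\ge1$, and a possibly empty group $E_0$. Each edge has a weight $w_e>0$ and an offset $b_e\in\R$. For $u\in\R^V$ define
\[
Y_i(u)=\sum_{e\in E_i}w_e|\nabla_eu+b_e|^p\quad(1\le i\le k),\qquad
Y_0(u)=\sum_{e\in E_0}w_e(\nabla_eu+b_e)^2,
\]
\begin{equation}\label{eq:finf}
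f_{\infty,p}(u)=\max_{1\le i\le k}Y_i(u)+Y_0(u).
\end{equation}
Identifying one vertex from each component does not change the set of possible vectors $(\nabla_eu)_e$, so we take $G$ to be connected. All our objectives are then coercive modulo constants and have minimizers. The assumptions are as follows.
\begin{enumerate}
\item[(A1)] The numbers $p\in(1,\infty)$, $\omega\ge1$ and $\delta>0$ are fixed. Constants and $o(1)$ terms may depend on them.
\item[(A2)] $M^{-\omega}\le w_e\le M^\omega$, $|b_e|\le M^\omega$, and $M^{-\omega}\le\eps\le1$.
\item[(A3)] Arithmetic operations, comparisons, exponentials and logarithms of real numbers take unit time.
\end{enumerate}
A positive number is \emph{polynomially bounded} if it lies in $[M^{-O(1)},M^{O(1)}]$.

\begin{theorem}[Almost linear time]\label{thm:main}
Under (A1)--(A3), there is a deterministic algorithm which in time $O(M^{1+\delta}/\eps)$ finds $u$ with
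\[
f_{\infty,p}(u)\le(1+\eps)\min f_{\infty,p}+M^{-\omega}.
\]
\end{theorem}

\begin{theorem}[Hardness of high accuracy]\label{thm:hard}
Let $A\in\R^{m\times n}$ have $N$ nonzero entries and no zero row or column, and let $\sum_j|A_{ij}|\le1$ and $|b_i|\le1$ for all $i$. Suppose that $Az\le b$ has a solution in $[-1,1]^n$, and let $\xi\in(0,1)$. In time $O(N)$ one can construct an instance of \eqref{eq:IL} with $p=2$, $\alpha=0$, two label values and $O(N)$ nonzero symmetric weights, with the following property. From any $u$ whose objective is within a factor $1+\xi^2/(8m+8)$ of the optimum, one reads off in time $O(N)$ a vector $z$ with $(Az)_i\le b_i+3\xi$ for all $i$. The nonzero weights lie between the smallest nonzero $|A_{ij}|$ and $m+2$.
\end{theorem}

\begin{remark}
To write \eqref{eq:IL} in the form \eqref{eq:finf}, merge the labeled points into one vertex $o$, normalize $u(o)=0$, and move the labels into the offsets. Each ordered pair with $w_{ij}>0$ gives an edge of $E_i$ and, if $\alpha>0$, a parallel edge of $E_0$ with weight $\alpha w_{ij}$. The weights need not be symmetric. If two labeled points joined by a path have labels differing by at least $M^{-\omega}$, then the optimum is at least $M^{-O(1)}$, and the additive error can be removed by increasing $\omega$ and halving $\eps$. For $p=2$, labels in $\R^L$ are handled by taking $L$ copies of the graph and letting each group run across the copies.
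\end{remark}

\begin{remark}
A linear program with polynomially bounded data and solution reduces to the feasibility problem of Theorem~\ref{thm:hard} by scaling and bisection on the objective value. So if $1/\eps$ in Theorem~\ref{thm:main} could be replaced by $\eps^{-\delta}$ for every $\delta>0$, such programs could be solved to inverse polynomial accuracy in almost linear time. This is not known even for systems of linear equations.
\end{remark}

\paragraph{Proof outline}
In Section~\ref{sec:timers} we construct a process that increases a linear function $\langle g,u\rangle$ by moving $u$ along cuts, while it watches how far each edge has been stretched. In Section~\ref{sec:oracle} we steer this process with two levels of prices. The result is an $M^{o(1)}$-approximate maximizer of $\langle g,\cdot\rangle$ over a convex set defined by groups. In Section~\ref{sec:descent} such maximizers serve as descent directions for a smoothed version of \eqref{eq:finf}, which proves Theorem~\ref{thm:main}. Theorem~\ref{thm:hard} is proved in Section~\ref{sec:hard}.

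\subsection{Cuts and Timers}\label{sec:timers}

\begin{definition}[Timer process]
A \emph{timer} is an edge $e$ between two distinct vertices of $V$, with a capacity $c_e>0$ and a length $\ell_e>0$. Its \emph{fee} is $c_e\ell_e$. A user supplies a demand $g$ on $V$ and an initial set of timers. The process starts from $u=0$ and runs in rounds. In each round it either \emph{halts}, or moves $u$ and then declares one live timer \emph{expired}. After an expiry, the user may insert further timers or \emph{stop} the process. A timer is \emph{live} from its insertion until it expires. The user guarantees that the live timers connect $V$ at the beginning of every round.
\end{definition}

\begin{proposition}\label{prop:timer}
Fix an integer $\Lambda\ge1$. Suppose that at most $N$ timers are supplied in all, where $N$ is known, and that their capacities lie in $[N^{-O(1)},N^{O(1)}]$. There are $\kappa_0=N^{o(1)}$ and a deterministic timer process, which runs in total time $N^{1+1/\Lambda+o(1)}$ and returns the final $u$ up to an additive constant, such that
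\begin{enumerate}
\item[(1)] while a timer $e$ is live, the total variation of $\nabla_eu$ is at most $\ell_e$;
\item[(2)] at the end, $\kappa_0\langle g,u\rangle$ is at least the sum of the fees of the expired timers;
\item[(3)] if the process halts, then $\langle g,v\rangle\le\kappa_0\sum_ec_e|\nabla_ev|$ for every $v\in\R^V$, where the sum runs over all timers, live or expired.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $B=\lceil N^{1/\Lambda}\rceil$. We will apply Lemma~\ref{lem:hier} to graphs $H$ with at most $N^{1+o(1)}$ edges, always with $\mu=\max(|E(H)|,B)$. Let $D=O(\log^3N)$ and $Q=N^{o(1)}$, both at least $1$, be common bounds for the depth and the congestion in these applications.

\emph{Step 1: a stack of trees.} We maintain a rooted tree $\T$ which has the vertices of $V$ among its leaves. At first $\T=\T_H$, where $H$ consists of the initial timers. This is the first \emph{push}.

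A later push of a batch $\Delta$ of timers works as follows. The \emph{core} is the union of the paths in $\T$ from the endpoints of $\Delta$ to the root. Let $H$ be the core together with $\Delta$. Remove the core edges from $\T$ and add $\T_H$, whose leaves are the core vertices and whose root becomes the new root. The subtrees hanging from the core stay in place. A \emph{pop} undoes the latest push.

Suppose that $t$ timers have been inserted after the initial ones, and write $t=\sum_{s<\Lambda}t_sB^s$ in base $B$. We keep these timers on the stack in consecutive batches of sizes $t_{\Lambda-1}B^{\Lambda-1},\dots,t_0$, omitting empty batches. If $B^s$ is the largest power of $B$ dividing $t$, the $t$-th insertion pops the batches of index at most $s$. It then pushes their union and the new timer as one batch, of size less than $B^{s+1}$. For each $s$ this happens at most $N/B^s$ times. So there are at most $N$ pushes, and the sizes of their batches add up to $O(\Lambda BN)$. The stack holds at most $\Lambda+1$ pushes, and the depth of $\T$ is at most $(\Lambda+1)D$.

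For a tree edge $h$, let $A_h$ be the set of vertices of $V$ below it when it is created. An edge outside the core has no core vertex below it, so $A_h$ is the set below $h$ whenever $h$ belongs to $\T$.

\emph{Step 2: loads.} A \emph{link} is a timer or a tree edge created by a push on the stack. A push \emph{absorbs} the links that form its graph $H$. For such a link $e$, let $\Pa(e)$ be the path in $\T_H$ between its endpoints, which has at most $2D$ edges. For an edge of the current tree put $\Pa(e)=\emptyset$. By the choice of capacities in Lemma~\ref{lem:hier}, $c_h=\sum_{e:\,h\in\Pa(e)}c_e$.

Replacing links repeatedly by their paths turns each timer $e$ into a walk in $\T$ between its endpoints, of length at most $(2D)^{\Lambda+1}$. If this walk uses $h$ exactly $n_{eh}$ times, then by induction over the stack
\begin{equation}\label{eq:cap}
c_h=\sum_{\text{timers }e}n_{eh}c_e\qquad(h\in\T).
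\end{equation}
All link capacities are positive, so by \eqref{eq:cap} they lie in $[N^{-O(1)},N^{O(1)}]$. Since $\mu\ge N^{1/\Lambda}$, Lemma~\ref{lem:hier} is indeed applicable.

Each link has a counter $z_e\ge0$, which is zero when the link is created. Its \emph{load} is defined recursively by
\[
\zeta_e=z_e+\sum_{h\in\Pa(e)}\zeta_h .
\]
When a push is popped, we set $z_e\leftarrow\zeta_e$ for the links that it had absorbed. Hence pushes and pops do not change the loads of the surviving links.

\emph{Step 3: thresholds and rounds.} The \emph{threshold} $\theta_e$ of a timer is $\ell_e$ while it is live and $\infty$ afterwards. The threshold of a tree edge is
\begin{equation}\label{eq:thr}
\theta_h=\frac1{2D}\min\{\theta_e-z_e:\ h\in\Pa(e)\}.
\end{equation}
In a round, the process halts if $|g(A_h)|\le c_h$ for all $h\in\T$. Otherwise it picks $h\in\T$ with $|g(A_h)|>c_h$. Then $\emptyset\ne A_h\ne V$, so some live timer leaves $A_h$. Its walk uses $h$, and therefore $\theta_h<\infty$. With $\eta=\theta_h-z_h$, the process sets
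\[
u\leftarrow u+\eta\,\sgn(g(A_h))\one_{A_h},\qquad z_h\leftarrow\theta_h .
\]
It then passes from $h$ to a link that attains the minimum in \eqref{eq:thr}, and continues in this way until it reaches a timer. That timer has a finite threshold, so it is live. It is declared expired.

We claim that $\zeta_e\le\theta_e$ for all links at all times, so that in particular $\eta\ge0$. A push preserves this, since its new edges have load zero and nonnegative thresholds. A pop changes no surviving load or threshold, and an expiry only raises thresholds. After a move, the inequality holds on $\T$, and every absorbed link still satisfies $z_e\le\theta_e$. Going down the stack, we obtain
\[
\zeta_e\le z_e+\sum_{h\in\Pa(e)}\theta_h\le z_e+2D\cdot\frac{\theta_e-z_e}{2D}=\theta_e .
\]

\emph{Step 4: the three properties.} A move raises the load of a timer $e$ by $\eta n_{eh}$. It changes $\nabla_eu$ by at most this amount, because $n_{eh}\ge1$ if $A_h$ separates the endpoints of $e$. As $\zeta_e\le\ell_e$ while $e$ is live, (1) follows.

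The move raises $\langle g,u\rangle$ by at least $\eta c_h$. By \eqref{eq:cap} we thus always have $\langle g,u\rangle\ge\sum_{\text{timers}}c_e\zeta_e$. If $\zeta_h\ge\lambda\theta_h$ with $\lambda\le1$, and $e$ attains the minimum in \eqref{eq:thr}, then
\[
\zeta_e\ge z_e+\frac{\lambda}{2D}(\theta_e-z_e)\ge\frac\lambda{2D}\theta_e .
\]
The search for the expiring timer starts with $\lambda=1$ and takes at most $\Lambda+1$ steps. So a timer has load at least $(2D)^{-\Lambda-1}\ell_e$ when it expires. This gives (2) for $\kappa_0\ge(2D)^{\Lambda+1}$.

If the process halts, $g$ is routable in $\T$ with congestion $1$. Consider the latest push. The part of the flow on $\T_H$ routes a demand on $V(H)$, so it can be replaced by a flow in $H$ of congestion $Q$. We obtain a flow of congestion $Q$ on the previous tree together with $\Delta$. Its part on the previous tree routes a demand supported on $V$, since the endpoints of $\Delta$ lie in $V$. Repeating this down the stack routes $g$ on the timers with congestion $Q^{\Lambda+1}$. Hence (2) and (3) hold with $\kappa_0=\max(2D,Q)^{\Lambda+1}$.

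\emph{Step 5: running time.} The core of a batch has at most $2(\Lambda+1)D|\Delta|$ edges, and it is found from parent pointers. For a core vertex $a$, let $V_a$ be the set of vertices of $V$ whose nearest core ancestor, possibly the vertex itself, is $a$. We store $g(A_h)$ with every tree edge. The numbers $g(V_a)$, and from them the values $g(A_h)$ for the new edges, are computed from the values stored on the core. We keep a list of the edges of $\T$ with $|g(A_h)|>c_h$, and one heap for each minimum in \eqref{eq:thr}.

The function $u$ is stored as $\sum_hy_h\one_{A_h}$ over all tree edges on the stack, so a move changes one coefficient. At a pop, the part of this sum that belongs to $\T_H$ equals $U(a)$ on $V_a$, where $U(a)$ is the sum of the $y_h$ on the path from $a$ to the root of $\T_H$. We add $U(a)-U(a')$ to the coefficient of the core edge from $a$ to its parent $a'$. This preserves $u$ up to a constant. At the end we pop down to the first push and evaluate $u$.

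A push or a pop therefore costs $(|\Delta|+B)N^{o(1)}$. An expiry changes the thresholds of $O((2D)^{\Lambda+1})=N^{o(1)}$ links. There are at most $N+1$ rounds, and the total time is $BN^{1+o(1)}$.
\end{proof}

\subsection{Two-Level Prices}\label{sec:oracle}

For each $e\in E$, let $\psi_e:\R\to[0,\infty)$ be even and convex, and vanish only at $0$. We write $\psi_e^{-1}$ for its inverse on $[0,\infty)$. For each group, let $\Psi_i$ be an increasing bijection of $[0,\infty)$. Define
\begin{equation}\label{eq:K}
Z_i(v)=\sum_{e\in E_i}\psi_e(\nabla_ev),\qquad \K=\Big\{v\in\R^V:\ \sum_i\Psi_i(Z_i(v))\le1\Big\}.
\end{equation}
We do not require $\Psi_i$ to be convex. This will matter when $q<p$.

\begin{proposition}\label{prop:oracle}
Fix an integer $\Lambda\ge1$. Assume that every $\Psi_i\circ Z_i$ is convex. Assume also that for $e\in E_i$ and $s,t\in[\frac1{4M},1]$ the number $\psi_e^{-1}(s\Psi_i^{-1}(t))$ is polynomially bounded and computable in constant time. There are $\kappa=M^{o(1)}$ and a deterministic algorithm which, given a demand $g$, returns $v\in\K$ in time $M^{1+1/\Lambda+o(1)}$ such that
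\[
\max_{v^*\in\K}\langle g,v^*\rangle\ge1\quad\Longrightarrow\quad\langle g,v\rangle\ge1/\kappa .
\]
\end{proposition}

\begin{proof}
Discard loops and empty groups. Let $J=\lceil\log_2(2M)\rceil$ and $\beta_j=2^{j-J}$, so that $\frac1{4M}<\beta_0\le\frac1{2M}$. Put $\Theta_{ij}=\Psi_i^{-1}(\beta_j)$. For $e\in E_i$ and $0\le j,l\le J$, the timer $(e,j,l)$ has the endpoints of $e$,
\[
\text{length }\ \ell_{ejl}=\psi_e^{-1}(\beta_l\Theta_{ij}),\qquad\text{and capacity }\ c_{ejl}=\beta_j\beta_l/\ell_{ejl}.
\]
Its fee is $\beta_j\beta_l$. There are at most $N=M(J+1)^2$ such timers. We run the process of Proposition~\ref{prop:timer} with the demand $\Gamma g$, where $\Gamma=5\kappa_0(J+1)^2$.

Every group has a level $j_i$ and every edge has a level $l_e$, all initially zero. The \emph{current} timer of $e\in E_i$ is $(e,j_i,l_e)$, and we begin with these timers. The expiry of a timer that is not current is ignored. When the current timer of $e\in E_i$ expires, we raise $l_e$ by one and apply the following rule.
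\begin{enumerate}
\item[(a)] If $\sum_{e'\in E_i}\beta_{l_{e'}}\le1$, insert the new current timer of $e$.
\item[(b)] Otherwise the group has \emph{completed} level $j_i$. Raise $j_i$ by one and reset $l_{e'}=0$ for all $e'\in E_i$. If now $\sum_{i'}\beta_{j_{i'}}>1$, stop. If not, insert the new current timers of all edges of $E_i$.
\end{enumerate}
At the beginning of each round every edge has a live current timer, and
\begin{equation}\label{eq:inv}
\sum_{e\in E_i}\beta_{l_e}\le1\quad\text{for all }i,\qquad\sum_i\beta_{j_i}\le1 .
\end{equation}
In particular no inserted timer has a level above $J$. No timer is inserted twice, so the running time is as claimed. We return $v=u/(J+1)^2$.

Let $j(i)$ be the last level at which timers were inserted for $E_i$. For $j\le j(i)$, let $l(e,j)$ be the last $l$ for which $(e,j,l)$ was inserted. By \eqref{eq:inv},
\begin{equation}\label{eq:inv2}
\sum_{e\in E_i}\psi_e(\ell_{e,j,l(e,j)})\le\Theta_{ij},\qquad\sum_i\beta_{j(i)}\le1 .
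\end{equation}

\emph{The output lies in $\K$.} The lengths increase with $l$, so Proposition~\ref{prop:timer}(1) gives
\[
|\nabla_ev|\le\frac1{J+1}\sum_{j\le j(i)}\ell_{e,j,l(e,j)}\qquad(e\in E_i).
\]
By convexity of $\psi_e$ and \eqref{eq:inv2}, $Z_i(v)\le\max_{j\le j(i)}\Theta_{ij}=\Theta_{i,j(i)}$. Hence $\sum_i\Psi_i(Z_i(v))\le\sum_i\beta_{j(i)}\le1$.

\emph{The process does not halt.} Suppose that $v^*\in\K$ and $\langle g,v^*\rangle\ge1$, and put $\rho_i=\Psi_i(Z_i(v^*))$. Fix $i$ and $j\le j(i)$, and let $\lambda=\max(1,\rho_i/\beta_j)$. Since $\Psi_i\circ Z_i$ is convex and vanishes at zero, $Z_i(v^*/\lambda)\le\Theta_{ij}$. Since $\psi_e(t)/t$ is nondecreasing for $t>0$, we have $\psi_e(\ell)\,t/\ell\le\psi_e(\ell)+\psi_e(t)$ for $\ell>0$ and $t\ge0$. Therefore
\[
c_{ejl}|\nabla_ev^*|
=\frac{\lambda\beta_j}{\Theta_{ij}}\,\psi_e(\ell_{ejl})\frac{|\nabla_ev^*|/\lambda}{\ell_{ejl}}
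\le\frac{\lambda\beta_j}{\Theta_{ij}}\Big(\psi_e(\ell_{ejl})+\psi_e(\nabla_ev^*/\lambda)\Big).
\]
By \eqref{eq:inv2}, the sum over $e\in E_i$ and $l\le l(e,j)$ is at most
\[
2(J+1)\lambda\beta_j\le2(J+1)(\beta_{j(i)}+\rho_i).
\]
Summing over $j$ and $i$, we find that $\sum c_{ejl}|\nabla_ev^*|\le4(J+1)^2$ over all inserted timers. If the process halted, Proposition~\ref{prop:timer}(3) would give $\Gamma\le4\kappa_0(J+1)^2$, which is false. So it is stopped by rule (b).

\emph{The gain is large.} When $E_i$ completes level $j$, all the timers $(e,j,l)$ with $e\in E_i$ and $l<l_e$ have expired. Their fees add up to
\[
\beta_j\sum_{e\in E_i}(\beta_{l_e}-\beta_0)>\beta_j(1-M\beta_0)\ge\beta_j/2 .
\]
At the stop, the fees of all completed levels thus add up to at least $\frac12\sum_i(\beta_{j_i}-\beta_0)>\frac14$. Proposition~\ref{prop:timer}(2) gives $\langle g,u\rangle\ge1/(4\kappa_0\Gamma)$. The claim holds with $\kappa=20\kappa_0^2(J+1)^4$.
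\end{proof}

\subsection{Descent for the Smoothed Maximum}\label{sec:descent}

Given a current point $u$, we put $x_e=\nabla_eu+b_e$ and use from now on
\begin{equation}\label{eq:psi}
\psi_e(t)=w_e\big[(x_e^2+t^2)^{p/2}-|x_e|^p\big],
\end{equation}
with $p$ replaced by $2$ on $E_0$. Then $Z_i$ in \eqref{eq:K} is the quantity $Z_x$ of \eqref{eq:Z} for the group $E_i$. Recall that $\psi_e(t)\asymp w_et^2(|x_e|+|t|)^{p-2}$. So as long as $|x_e|\le M^{O(1)}$, the function $\psi_e^{-1}$ maps polynomially bounded numbers to polynomially bounded numbers.

Write $f=f_{\infty,p}$, and let $F$ be the value of $f$ at a starting point. As in the flow algorithm of \cite{She}, we smooth the maximum:
\begin{equation}\label{eq:Phi}
\Phi(u)=\nu\log\sum_{i=1}^k\exp\big(Y_i(u)/\nu\big)+Y_0(u),\qquad\nu=\frac{\eps F}{8\log M}.
\end{equation}
Then $f\le\Phi\le f+\eps F/8$. Put $\gap(u)=\Phi(u)-\min\Phi$.

\begin{lemma}\label{lem:step}
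Let $F$ be polynomially bounded and $\Phi(u)\le2F$. With $O(\log M)$ calls to Proposition~\ref{prop:oracle} one finds $u'$ with $\Phi(u')\le\Phi(u)$ such that, if $\gap(u)>\eps F/8$, then
\[
\gap(u')\le(1-\eps M^{-o(1)})\gap(u).
\]
\end{lemma}

\begin{proof}
Let $\pi_i=\exp(Y_i(u)/\nu)/\sum_{i'=1}^k\exp(Y_{i'}(u)/\nu)$ for $i\ge1$, and let $\pi_0=1$. Sums over $i$ below include $i=0$. Let $g$ be minus the gradient of $\Phi$ at $u$. It is a demand, and it is also minus the gradient of $\sum_i\pi_iY_i$ with $\pi$ held fixed.

Suppose that $\gap(u)>\eps F/8$. Let $u+v^*$ minimize $\Phi$, and put $\tau^*=\langle g,v^*\rangle$. By convexity of the smoothed maximum and Lemma~\ref{lem:breg}(1),
\[
-\gap(u)\ge\sum_i\pi_i\big(Y_i(u+v^*)-Y_i(u)\big)\ge-\tau^*+C^{-1}\sum_i\pi_iZ_i(v^*).
\]
Every $Y_i$ is at most $2F$ at both $u$ and $u+v^*$. Lemma~\ref{lem:breg}(2) thus gives $Z_i(v^*)\le CF$ and, on letting $s\to0$, also $\tau^*\le CF$. Let $\tau$ be the power of two with $\tau\le\tau^*<2\tau$. For a constant $C_1$ depending only on $p$, we have shown that
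\begin{equation}\label{eq:vstar}
\frac{\eps F}{16}<\frac{\gap(u)}2\le\tau\le C_1F,\qquad
\sum_i\pi_iZ_i(v^*)\le C_1\tau,\qquad Z_i(v^*)\le C_1F .
\end{equation}
Define
\begin{equation}\label{eq:Psi}
\Psi_i(z)=\frac{\pi_iz}{C_1\tau}+\Big(\frac z{C_1F}-1\Big)_+ .
\end{equation}
These functions are convex and increasing. For $t\in[\frac1{4M},1]$, the value $\Psi_i^{-1}(t)$ lies between $C_1\min(\frac\tau{4M},F)$ and $2C_1F$, however small $\pi_i$ is. So Proposition~\ref{prop:oracle} applies, and $v^*\in\K$ by \eqref{eq:vstar}. For the demand $g/\tau$ it returns $v$ with
\[
\langle g,v\rangle\ge\tau/\kappa,\qquad\sum_i\pi_iZ_i(v)\le C_1\tau,\qquad Z_i(v)\le2C_1F .
\]

Let $d_i=Y_i(u+sv)-Y_i(u)$ and $\bar p=\min(p,2)$. By Lemma~\ref{lem:breg}(2), $d_i^2\le Cs^2FZ_i(v)$. Hence $|d_i|\le\nu$ if $s$ is at most a small constant times $\nu/F$. We use $\exp(t)\le1+t+t^2$ for $|t|\le1$, then $\log(1+t)\le t$, and then Lemma~\ref{lem:breg}(1). This gives
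\[
\Phi(u+sv)-\Phi(u)\le\sum_i\pi_i\Big(d_i+\frac{d_i^2}\nu\Big)\le-\frac{s\tau}\kappa+C\Big(s^{\bar p}+\frac{s^2F}\nu\Big)\tau .
\]
Choose
\begin{equation}\label{eq:s}
s=\frac{\nu}{C_2F}\,\kappa^{-1/(\bar p-1)}=\eps M^{-o(1)}
\end{equation}
with a large constant $C_2$. Then $\Phi$ decreases by at least $s\tau/(2\kappa)\ge s\gap(u)/(4\kappa)$.

Since $\tau$ is unknown, we try all powers of two in $[\eps F/16,C_1F]$. We let $u'$ be the best among $u$ and the resulting points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from $u=0$, where $f\le M^{O(1)}$, and proceed in phases. At the beginning of a phase put $F=f(u)$, and return $u$ if $F\le M^{-\omega}$. Otherwise apply Lemma~\ref{lem:step} repeatedly, $\lceil(4\kappa/s)\log(16/\eps)\rceil=M^{o(1)}/\eps$ times. The gap is at most $2F$ at first, so it is at most $\eps F/8$ afterwards. Then
\[
f(u)\le\min f+\eps F/4 .
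\]
If $f(u)\ge F/2$, this gives $(1-\eps/2)f(u)\le\min f$. Hence $f(u)\le(1+\eps)\min f$, and we return $u$. Otherwise we begin a new phase. There are $O(\log M)$ phases, and the total time is $M^{1+1/\Lambda+o(1)}/\eps$. It remains to take $\Lambda>1/\delta$.
\end{proof}

\subsection{Reduction from Linear Programming}\label{sec:hard}

The idea is that near a nonzero gradient a sum of squares is almost linear, and the weights can make it any linear form with nonnegative coefficients.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For each column $j$, create two unlabeled points $j^+$ and $j^-$, and write their values as $1+t_j^+$ and $1+t_j^-$. Join both with weight $1$ to a \emph{column point} with label $2$. For each row $i$, create a \emph{row point} with label $0$, and join it with weight $|A_{ij}|$ to $j^{\sgn A_{ij}}$ whenever $A_{ij}\ne0$. Let $K=4m+4$. Finally, join every row or column point to a private point that has the other of the two labels. The weight of this edge is $\frac14(K-2\xi b_i-\sum_j|A_{ij}|)$ for row $i$ and $\frac14(K-2)$ for a column. These weights lie in $[1,m+2]$.

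The inner sums in \eqref{eq:IL} at the row point $i$ and at the column point $j$ are
\begin{equation}\label{eq:rowcol}
K-2\xi b_i+\sum_j|A_{ij}|\big(2t_{ij}+t_{ij}^2\big)\qquad\text{and}\qquad K+\sum_\pm\big(-2t_j^\pm+(t_j^\pm)^2\big),
\end{equation}
where $t_{ij}=t_j^{\sgn A_{ij}}$. The sum at a private point is at most the sum at its neighbor. The sum at $j^\pm$ is at most $K$ when $|t_j^\pm|\le1$.

If $z^*\in[-1,1]^n$ and $Az^*\le b$, the choice $t_j^\pm=\pm\xi z_j^*$ shows that the optimum is at most $K+2\xi^2$. A solution within a factor $1+\xi^2/(2K)$ of the optimum therefore has objective at most $K+3\xi^2$. Dropping the squares in \eqref{eq:rowcol}, we see that it satisfies
\[
\sum_j|A_{ij}|t_{ij}\le\xi b_i+\tfrac32\xi^2,\qquad -t_j^+\le t_j^-+\tfrac32\xi^2 .
\]
For $z=t^+/\xi$ this gives $\xi(Az)_i\le\sum_j|A_{ij}|t_{ij}+\frac32\xi^2\le\xi b_i+3\xi^2$.
\end{proof}

\section{Theoretical Analysis for Other Mixed Norms}\label{sec:other}

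We keep the setting of Section~\ref{sec:main} and replace the maximum by a sum:
\[
f_{q,p}(u)=\sum_{i=1}^kY_i(u)^{q/p}+Y_0(u),\qquad1\le q<\infty .
\]
For example, take $q=1$ and $p=2$, and let $E_0$ join every pixel of an image to the vertex $o$, with minus the observed intensity as the offset. This is non-local total variation denoising \cite{GO}.

\paragraph{Main results}
Strict convexity of the outer power allows high accuracy, and the endpoint $q=1$ costs no more than $q=\infty$.

\begin{theorem}[High accuracy]\label{thm:q}
Fix $q\in(1,\infty)$. Under (A1)--(A3), a deterministic algorithm finds $u$ with $f_{q,p}(u)\le\min f_{q,p}+M^{-\omega}$ in time $O(M^{1+\delta})$.
\end{theorem}

\begin{theorem}[Total variation]\label{thm:tv}
Under (A1)--(A3), a deterministic algorithm finds $u$ with $f_{1,p}(u)\le(1+\eps)\min f_{1,p}+M^{-\omega}$ in time $O(M^{1+\delta}/\eps)$.
\end{theorem}

\paragraph{Exponents between $1$ and $\infty$}
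We use iterative refinement in the manner of \cite{AKPS}, with Proposition~\ref{prop:oracle} as the solver of the residual problem.

\begin{proof}[Proof of Theorem~\ref{thm:q}]
Write $f=f_{q,p}$, and treat $E_0$ as a group with both exponents equal to $2$. Put $r_0=1$ and $r_i=q/p$ for $i\ge1$. Let $u$ satisfy $f(u)\le f(0)$ and $\gap(u):=f(u)-\min f>M^{-\omega}$. With $\psi_e$ as in \eqref{eq:psi}, define
\[
R_i(v)=\big(Y_i(u)+Z_i(v)\big)^{r_i}-Y_i(u)^{r_i}.
\]
Let $g$ be minus the gradient of $f$ at $u$, let $u+v^*$ be a minimizer, and put $\tau^*=\langle g,v^*\rangle$. Lemma~\ref{lem:breg}(3) gives $\tau^*\ge\gap(u)+C^{-1}\sum_iR_i(v^*)$. All $|x_e|$ and $|\nabla_ev^*|$ are at most $M^{O(1)}$, so $\tau^*$ is polynomially bounded. For the power of two with $\tau\le\tau^*<2\tau$ and a suitable constant $C_1$, we have $\sum_iR_i(v^*)\le C_1\tau$. Put
\[
\Psi_i(z)=\frac{(Y_i(u)+z)^{r_i}-Y_i(u)^{r_i}}{C_1\tau}.
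\]
Then $\Psi_i\circ Z_i=R_i/(C_1\tau)$ is convex by Lemma~\ref{lem:breg}(3). Since $\Psi_i(z)\asymp z(Y_i(u)+z)^{r_i-1}/\tau$ and $Y_i(u)\le M^{O(1)}$, the inverse of $\Psi_i$ is polynomially bounded on $[\frac1{4M},1]$.

For the demand $g/\tau$, Proposition~\ref{prop:oracle} returns $v$ with $\langle g,v\rangle\ge\tau/\kappa$ and $\sum_iR_i(v)\le C_1\tau$. With $\bar p=\min(p,q,2)$, Lemma~\ref{lem:breg}(3) gives
\[
f(u+sv)-f(u)\le-s\tau/\kappa+Cs^{\bar p}\tau .
\]
For $s=(2C\kappa)^{-1/(\bar p-1)}$, the objective decreases by at least $s\gap(u)/(4\kappa)=M^{-o(1)}\gap(u)$. As before, we try the $O(\log M)$ possible values of $\tau$ and keep the best point. Starting from $u=0$, the gap is at most $M^{-\omega}$ after $M^{o(1)}$ steps. Take $\Lambda>1/\delta$.
\end{proof}

\paragraph{The exponent $1$}
The step length above degenerates as $q\to1$. We therefore keep $q=1+\sigma$ fixed and reweight the groups. Reweighted least squares methods such as \cite{CMMP} correspond to $\sigma=1$. Theorem~\ref{thm:q} lets us take $\sigma$ small, and then only $M^{O(\sigma)}/\eps$ rounds are needed, up to a logarithm.

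\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Write $f=f_{1,p}$ and $n_i(u)=Y_i(u)^{1/p}$. Let $u^*$ be a minimizer and $n_i^*=n_i(u^*)$. Sums now run over $1\le i\le k$. Put $\varrho=M^{-\omega-2}$. For $\sigma\in(0,1)$ and weights $\pi_i\ge\varrho$, define
\[
f_\pi(u)=\frac1{1+\sigma}\sum_i\pi_i^{-\sigma}n_i(u)^{1+\sigma}+Y_0(u).
\]
Choose $W=M^{O(1)}$, independent of $\sigma$ and $\pi$, with $W\ge f(0)$ and $W\ge2f_\pi(0)+2$. Then fix $\sigma$ so small that $\eta:=(\varrho/W)^\sigma\ge M^{-\delta/3}$.

Start with $\pi_i=\varrho$. In each round, use Theorem~\ref{thm:q} to find $u$ with $f_\pi(u)\le\min f_\pi+M^{-\omega'}$, where $\omega'$ is a large constant. Then put
\[
n_i=n_i(u),\qquad a_i=(n_i/\pi_i)^\sigma,\qquad\pi_i'=\max\big\{\varrho,\ \pi_i\exp(\eta(a_i-1))\big\},
\]
and continue with $\pi'$. We have $a_in_i\le2f_\pi(u)\le W$. So $a_i>1$ implies $\pi_i<n_i\le W$ and $a_i\le1/\eta$. It follows that $|\eta(a_i-1)|\le1$ and $\pi_i,n_i\le3W$ in all rounds. In particular $f_\pi$ is an instance of $f_{1+\sigma,p}$ with polynomially bounded weights, and a round takes time $O(M^{1+\delta/3})$.

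Compare $u$ with $u+s(u^*-u)$. The functions $n_i$ and $Y_0$ are convex, and $t\mapsto t^\sigma$ is H\"older continuous with exponent $\sigma$. Hence
\[
-M^{-\omega'}\le s\Big(\sum_ia_i(n_i^*-n_i)+Y_0(u^*)-Y_0(u)\Big)+s^{1+\sigma}\sum_i\pi_i^{-\sigma}|n_i^*-n_i|^{1+\sigma}.
\]
Taking $s=M^{-\omega'/2}$ with $\omega'$ large shows that the expression in parentheses is at least $-\varrho$. Moreover $n_i=\pi_ia_i^{1/\sigma}$ gives $(a_i-1)(n_i-\pi_i)\ge\pi_i(a_i-1)^2$. Therefore
\begin{equation}\label{eq:gaptv}
\begin{aligned}
f(u)-f(u^*)&\le\sum_i(a_i-1)(n_i^*-n_i)+\varrho\\
&\le\sum_i(a_i-1)(n_i^*-\pi_i)-\sum_i\pi_i(a_i-1)^2+\varrho .
\end{aligned}
\end{equation}

Consider $\mathcal H(\pi)=\sum_i\big(n_i^*\log(n_i^*/\pi_i)-n_i^*+\pi_i\big)\ge0$. Taking the maximum with $\varrho$ in the update adds at most $\eta\varrho$ to a weight. Using $\exp(t)\le1+t+t^2$ and \eqref{eq:gaptv}, we get
\[
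\begin{aligned}
\mathcal H(\pi')-\mathcal H(\pi)&\le-\eta\sum_i(a_i-1)(n_i^*-\pi_i)+\eta^2\sum_i\pi_i(a_i-1)^2+\eta M\varrho\\
&\le-\eta\big(f(u)-f(u^*)\big)+\eta(M+1)\varrho .
\end{aligned}
\]
Initially $\mathcal H\le f(u^*)\log(W/\varrho)+M\varrho$. After $\lceil\log(W/\varrho)/(\eta\eps)\rceil$ rounds, the best point found thus satisfies
\[
f(u)-f(u^*)\le\eps f(u^*)+(2M+1)\varrho\le\eps f(u^*)+M^{-\omega}.
\]
The total time is $O(M^{1+2\delta/3}\eps^{-1}\log M)$.
\end{proof}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} collects the steps of Section~\ref{sec:main}. Unlike the split Bregman iteration of \cite{GLLS}, it solves no linear system and is not restricted to $p=2$. The groups enter the computation of a direction only through the levels in rules (a) and (b). The trees never see them, which is why they can be arbitrary.

\begin{algorithm}[ht]
\caption{Approximate minimization of $f=f_{\infty,p}$.}
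\label{alg:main}
\begin{algorithmic}
\REQUIRE $G$, $\{E_i\}_{i=0}^k$, $\{w_e\}$, $\{b_e\}$, $\eps$.
\ENSURE $u$ with $f(u)\le(1+\eps)\min f+M^{-\omega}$.
\STATE $u=0$.
\REPEAT
\STATE Put $F=f(u)$, and return $u$ if $F\le M^{-\omega}$.
\STATE Define $\Phi$ by \eqref{eq:Phi} and $s$ by \eqref{eq:s}.
\FOR{$\lceil(4\kappa/s)\log(16/\eps)\rceil$ steps}
\STATE Compute $\pi$ and $g$ as in Lemma~\ref{lem:step}.
\FOR{each power of two $\tau\in[\eps F/16,C_1F]$}
\STATE Compute $v_\tau$ by Proposition~\ref{prop:oracle} with the demand $g/\tau$ and the functions \eqref{eq:psi}, \eqref{eq:Psi}.
\ENDFOR
\STATE Replace $u$ by the point with the least $\Phi$ among $u$ and all $u+sv_\tau$.
\ENDFOR
\UNTIL{$f(u)\ge F/2$}
\end{algorithmic}
\end{algorithm}

\section{Conclusion and future work}\label{sec:concl}

For fixed $p\in(1,\infty)$ and polynomially bounded data, the IL problem and grouped total variation can be solved to any fixed relative accuracy, up to an inverse polynomial additive error, in almost linear time on every graph. The energies between them can be minimized to inverse polynomial accuracy in almost linear time, whereas for IL that accuracy is as hard as linear programming.

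These results are asymptotic. We have not implemented the algorithm or analyzed its rounding errors, and the factors $M^{o(1)}$ are likely to be large in practice. It is open whether they can be replaced by powers of $\log M$, and what the best power of $1/\eps$ is. The instances in Theorem~\ref{thm:hard} use general weights, so high accuracy may be easier for weights that come from a radial kernel in a fixed dimension.

\section{Appendix}

\subsection{Reducing the Depth of a Tree Cut Sparsifier}

\begin{proof}[Proof of Lemma~\ref{lem:hier}]
Merge parallel edges, scale the capacities so that the smallest is $1$, and round them up to powers of two. Add pendant edges until there are $\mu$ edges, and apply Theorem~\ref{thm:tree}. After scaling back, the tree $\T'$ satisfies the inequalities of that theorem for $H$, with an additional factor $2$ on the right. Root $\T'$ at a vertex of $H$, and delete the subtrees that contain no vertex of $H$. For a vertex $a$ of $\T'$, let $A(a)$ be the set of vertices of $H$ in its subtree. All the numbers $c(\partial A(a))$ can be computed in time $\mu^{1+o(1)}$ from lowest common ancestors and subtree sums. Apart from the root, their ratios are at most $\mu^{O(1)}$, and $c(\partial A(a))$ is at most the capacity of the edge of $\T'$ above $a$.

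Decompose $\T'$ into heavy paths, by always continuing to a child with the largest subtree. Every path from the root meets $O(\log\mu)$ heavy paths. Let $a_1,\dots,a_s$ be a heavy path, listed from the top. Put $A_i=A(a_i)$, $A_{s+1}=\emptyset$ and $\gamma_i=c(\partial A_i)$. For $1<i\le s$, call $\lfloor\log_2\gamma_i\rfloor$ the \emph{class} of $i$. There are $O(\log\mu)$ classes.

We split $A_1=A_1\setminus A_{s+1}$ recursively. A set $A_i\setminus A_j$ with $j>i+1$ is split into $A_i\setminus A_l$ and $A_l\setminus A_j$, where $l$ is a median of the indices of least class in $(i,j)$. At each step the least class increases or the number of its indices is halved, so this recursion has depth $O(\log^2\mu)$. A set $A_i\setminus A_{i+1}$ is split into $\{a_i\}\cap V(H)$ and the sets $A(a)$ for the children $a$ of $a_i$ off the path. The latter are split along their own heavy paths. After removing empty and repeated sets, we obtain a tree $\T_H$ of depth $O(\log^3\mu)$ in time $\mu^{1+o(1)}$.

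Let $g$ be routable in $\T_H$ with congestion $1$, so that $|g(A)|\le c(\partial A)$ for all the sets $A$ above. In particular $|g(A_1)|\le\gamma_1$. If $l$ splits $A_i\setminus A_j$, then
\[
|g(A_l)|\le|g(A_l\setminus A_j)|+|g(A_j)|\le\gamma_l+\gamma_j+|g(A_j)| .
\]
Here either $j=s+1$, or $j$ was a splitting index at an earlier stage and its class is at most that of $l$. Iterating gives $|g(A_l)|\le O(\log^2\mu)\gamma_l$. Hence $g$ is routable in $\T'$ with congestion $O(\log^2\mu)$. For every $A\subset V(H)$ we conclude that
\[
|g(A)|\le O(\log^2\mu)\mincut_{\T'}(A,V(H)\setminus A)\le\mu^{o(1)}c(\partial A),
\]
so $g$ is routable in $H$ with congestion $\mu^{o(1)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKPS} Adil, D., Kyng, R., Peng, R., Sachdeva, S.: Iterative refinement for $\ell_p$-norm regression. In: SODA (2019)

\bibitem{Azar} Azar, Y., Buchbinder, N., Chan, T.-H.H., et al.: Online algorithms for covering and packing problems with convex objectives. In: FOCS (2016)

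\bibitem{dual} van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Meierhans, S., Probst Gutenberg, M., Sachdeva, S.: Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. In: FOCS (2024). arXiv:2407.10830

\bibitem{incr} van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A.: Incremental approximate maximum flow on undirected graphs in subpolynomial update time. In: SODA (2024)

\bibitem{CGHPS} Chen, L., Goranci, G., Henzinger, M., Peng, R., Saranurak, T.: Fast dynamic cuts, distances and effective resistances via vertex sparsifiers. In: FOCS (2020)

\bibitem{CGS} Chen, L., Graur, A., Sidford, A.: Accelerated approximate optimization of multi-commodity flows on directed graphs. In: STOC (2025)

\bibitem{CKLPPS} Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: FOCS (2022)

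\bibitem{CY} Chen, L., Ye, M.: High-accuracy multicommodity flows via iterative refinement. In: ICALP (2024)

\bibitem{CMMP} Chin, H.H., Madry, A., Miller, G.L., Peng, R.: Runtime guarantees for regression problems. In: ITCS (2013)

\bibitem{GLLS} Gan, W., Liu, X., Li, Y., Shi, Z.: A non-local gradient based approach of infinity Laplacian with $\Gamma$-convergence. arXiv:2202.04927 (2022)

\bibitem{GK} Garg, N., K\"onemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. 37, 630--652 (2007)

\bibitem{GO} Gilboa, G., Osher, S.: Nonlocal operators with applications to image processing. Multiscale Model. Simul. 7, 1005--1028 (2008)

\bibitem{KMS} Kesselheim, T., Molinaro, M., Singla, S.: Supermodular approximation of norms and applications. In: STOC (2024)

\bibitem{KRSS} Kyng, R., Rao, A., Sachdeva, S., Spielman, D.A.: Algorithms for Lipschitz learning on graphs. In: COLT (2015)

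\bibitem{KZ} Kyng, R., Zhang, P.: Hardness results for structured linear systems. In: FOCS (2017)

\bibitem{MP} Manoj, N.S., Patel, K.K.: Distributionally robust linear regression with block Lewis weights. Preprint

\bibitem{Rac} R\"acke, H.: Minimizing congestion in general networks. In: FOCS (2002)

\bibitem{RST} R\"acke, H., Shah, C., T\"aubig, H.: Computing cut-based hierarchical decompositions in almost linear time. In: SODA (2014)

\bibitem{She} Sherman, J.: Nearly maximum flows in nearly linear time. In: FOCS (2013)

\bibitem{WNLL} Shi, Z., Osher, S., Zhu, W.: Weighted nonlocal Laplacian on interpolation from sparse data. J. Sci. Comput. 73, 1164--1177 (2017)

\bibitem{ST} Spielman, D.A., Teng, S.-H.: Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In: STOC (2004)

\bibitem{Yos} Yoshida, Y.: Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651 (2026)

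\bibitem{GL} Zhu, X., Ghahramani, Z., Lafferty, J.: Semi-supervised learning using Gaussian fields and harmonic functions. In: ICML (2003)

\end{thebibliography}

\end{document}
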